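# DETERMINISTIC ON-LINE ASSIGNMENT ON A LINE OR A CIRCLE HAS COMPETITIVE RATIO $\Theta(\sqrt{\log n})$

Claude

*Autonomous unpublished manuscript*

In the on-line assignment problem, a finite multiset $S$ of sources is known in advance. The sources occupy at most $n$ distinct sites, where $n\ge2$. A sequence $T=(r_1,r_2,\dots)$ of at most $|S|$ destinations is then revealed one point at a time. Each destination must be given an unused source, at once and permanently, at a cost equal to the distance between them. Write ALG for the total cost incurred and OPT for the least cost attainable with $T$ known beforehand. We treat points (1) on a line segment and (2) on a circle with the arc-length metric. In both cases we give a *deterministic* rule for which, on every sequence,

$$\mathrm{ALG}=O(\sqrt{\log n})\cdot\mathrm{OPT}.$$

The constant is absolute, and a site may hold any number of sources. Peserico and Scquizzato [6] proved that, for $n=2^i-1$ sources on a line, no rule attains the ratio $\sqrt{\log_2(n+1)}/15$, even in expectation with randomization. Our bound is therefore optimal up to a constant factor.

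Karp and Li [1] solved the off-line problem in these two settings. The on-line problem was introduced in [2] and [3]. On the line, the ratio $O(\log n)$ was reached with randomization by Gupta and Lewi [4] and without it by Raghvendra [5], whose bound is the best earlier deterministic one known to us. Deterministic rules that are local and symmetric cannot beat the order $\log n$ [8]; ours is neither. The closest work is that of Gor and Roy [7], who recently obtained the ratio $O(\sqrt{\log n})$ by a *randomized* modification of the permutation algorithm of [2, 3]. Theorem 3 below is a randomized bound of that kind, and we claim no priority for it. We prove it because we need it for a particular family of flows, with $n$ counting sites. (The $\Omega(\log n)$ lower bound announced in arXiv:2105.12086 is incompatible both with [7] and with this paper.) Our main results are Theorems 5 and 6.

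## 1. The linear case

Let all points lie in $(0,X)$. As in [1], we think of each source as a desk to be moved. We write $|I|$ for the length of a set, $\|f\|=\int|f|$, and $L=\log_2(2n)$. Assertions about a point $x$ are meant for all but finitely many $x$. Define the height function

$$H_t(x)=|S\cap(-\infty,x]|-|\{i\le t: r_i\le x\}|.$$

Let $K_t$ be the set of integer-valued step functions $f$, with compact support in $(0,X)$, such that $H_t-f$ is nondecreasing. Then $K_t\subseteq K_{t-1}$, and $K_t$ is closed under pointwise minimum $\wedge$ and maximum $\vee$.

Suppose an assignment of the first $t$ destinations leaves the multiset $E$ unused. Its *flow* $H_t(x)-|E\cap(0,x]|$ is the net number of desks passing $x$ to the right. The flow lies in $K_t$, and its norm is at most the cost of the assignment. In particular, the flow $f^*$ of an optimal assignment of all of $T$ lies in every $K_t$, and $\|f^*\|\le\mathrm{OPT}$.

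### The case of a fixed bias

For $0<\theta<1$, charge $\theta$ for rightward travel and $1-\theta$ for leftward travel:

$$c_\theta(f)=\int\big(\theta\max(f,0)+(1-\theta)\max(-f,0)\big).$$

The first theorem adapts the level-by-level solution of [1] to this cost.

**Theorem 1:** For each $\theta$ there are multisets $S=E_0\supset E_1\supset\cdots$, with $E_t$ determined by $\theta,S,r_1,\dots,r_t$, such that

$$f_t^\theta(x)=H_t(x)-|E_t\cap(0,x]|$$

minimizes $c_\theta$ over $K_t$. The multiset $E_t$ arises from $E_{t-1}$ by deleting one element $z_t$, and no element of $E_{t-1}$ lies strictly between $z_t$ and $r_t$.

**Proof:** Let $e=|S|-t$. For $f\in K_t$, the function $H_t-f$ counts a multiset $y_1\le\dots\le y_e$. Splitting the cost into levels shows that $c_\theta(f)$ is a constant plus $\sum_{\ell=1}^eG_\ell(y_\ell)$, where

$$G_\ell(y)=\theta\,|\{x<y:H_t(x)\ge\ell\}|+(1-\theta)\,|\{x\ge y:H_t(x)<\ell\}|.$$

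The slope of $G_\ell$ is $\mathbf 1[H_t\ge\ell]-(1-\theta)$. Take $y_\ell$ to be the leftmost minimizer of $G_\ell$. The slopes are nonincreasing in $\ell$, so $y_1\le\dots\le y_e$. At $y_\ell$ the function $H_t$ jumps from below $\ell$ to at least $\ell$. Hence these points form a submultiset $E_t$ of $S$, and their flow is optimal.

Now let $G_\ell,y_\ell$ refer to time $t-1$, and add constants so that every $G_\ell$ vanishes at $r_t$. Up to a constant, the function for level $\ell$ at time $t$ equals $G_\ell$ to the left of $r_t$ and $G_{\ell+1}$ to the right. It is therefore $G_\ell\wedge G_{\ell+1}$. Its leftmost minimizer is $y_\ell$ if $y_{\ell+1}\le r_t$, is $y_{\ell+1}$ if $y_\ell\ge r_t$, and is one of the two otherwise. This gives the last assertion. □

The flows $f^\theta_t$ are piecewise constant in $\theta$, and $f_0^\theta=0$. The next theorem is an analogue of Doob's upcrossing inequality.

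**Theorem 2:** Let $0<\alpha<\beta<1$. There are functions $h_t$, $0\le t\le|T|$, such that

$$f_t^\beta\le h_t\le f_t^\alpha,\qquad \sum_t\|h_t-h_{t-1}\|\le\frac{2\,\mathrm{OPT}}{\beta-\alpha}.$$

**Proof:** We have $c_\theta(h\wedge f)+c_\theta(h\vee f)=c_\theta(h)+c_\theta(f)$ and $c_\gamma(h)=c_\theta(h)+(\gamma-\theta)\int h$. So for $h\in K_t$ and $\alpha\le\gamma\le\beta$, optimality gives

$$c_\gamma(h\wedge f_t^\alpha)\le c_\gamma(h)-(\gamma-\alpha)\|h-h\wedge f_t^\alpha\|,$$

$$c_\gamma(h\vee f_t^\beta)\le c_\gamma(h)-(\beta-\gamma)\|h\vee f_t^\beta-h\|.$$

The first inequality, with $\gamma=\beta$ and $h=f_t^\beta$, shows that $f_t^\beta\le f_t^\alpha$.

Now work backward in time. Put $h_{|T|+1}=f^*$ and $h_t=(h_{t+1}\wedge f_t^\alpha)\vee f_t^\beta\in K_t$. For $\gamma=(\alpha+\beta)/2$,

$$c_\gamma(h_t)\le c_\gamma(h_{t+1})-\tfrac12(\beta-\alpha)\|h_t-h_{t+1}\|.$$

Sum over $t$, using $c_\gamma\ge0$ and $c_\gamma(f^*)\le\mathrm{OPT}$. □

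### The case of a random bias

Sending the desk $z_t$ to $r_t$ costs $\|f_t^\theta-f_{t-1}^\theta\|$. We bound the average of this cost over $\theta$. The division of steps by net cost follows an idea in [5], and (4) below is a form of Dorronsoro's square-function inequality [9].

**Theorem 3:**

$$\int_{1/3}^{2/3}\sum_t\|f_t^\theta-f_{t-1}^\theta\|\,d\theta=O(\sqrt L\cdot\mathrm{OPT}).$$

**Proof:** For a pair $(t,\theta)$ with $z_t\ne r_t$, let $J$ be the interval between these two points. On $J$ the flow changes by $+1$ if $z_t<r_t$, and by $-1$ otherwise. Let $\pi=c_\theta(f_t^\theta)-c_\theta(f_{t-1}^\theta)$. For $x\in J$, let $p(x)$ be the change in $c_\theta$ when the flow is altered only between $z_t$ and $x$, and let $k(x)=\max(f_{t-1}^\theta(x),f_t^\theta(x))$. The altered flows lie in $K_{t-1}$, so $\pi\ge0$ and $p(x)\ge0$.

Put $\varepsilon=1/(18\sqrt L)$, and call the pair *cheap* if $\pi\le\varepsilon|J|$. For each $\theta$ the numbers $\pi$ sum to at most OPT. Thus the pairs that are not cheap contribute at most $\mathrm{OPT}/\varepsilon$.

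We first show that, for fixed $x$, $k$ and $P\ge0$,

$$\sum_t\int_{\{\theta\,:\ x\in J,\ k(x)=k,\ p(x)\le P\}}|x-z_t|\,d\theta\le P.\tag{1}$$

Let $\ell=H_t(x)-k+1$ and $W_t=\{v\in\mathbb R:H_t(v)\ge\ell\}$, and define

$$\Phi_t(\theta)=\sup_{z\le x}\int_z^x(\mathbf 1_{W_t}-1+\theta),\qquad \Psi_t(\theta)=\sup_{z\ge x}\int_x^z(1-\theta-\mathbf 1_{W_t}).$$

If $f_t^\theta(x)\ge k$ then $\Phi_t\le\Psi_t$, and if $f_t^\theta(x)<k$ then $\Phi_t\ge\Psi_t$. For $1\le\ell\le e$ this holds because $y_\ell$ minimizes $G_\ell$, and $f_t^\theta(x)\ge k$ exactly when $y_\ell>x$. For $\ell\le0$ we have $f_t^\theta(x)<k$ and $\Phi_t=\infty$. For $\ell>e$ we have $f_t^\theta(x)\ge k$ and $\Psi_t=\infty$.

As $t$ increases, $W_t$ grows to the left of $x$ and shrinks to the right. So $u_t=\sup_\theta\min(\Phi_t,\Psi_t)$ is nondecreasing in $t$. Since $\Phi_t$ is nondecreasing in $\theta$ and $\Psi_t$ is nonincreasing, $u_t$ lies between $\Phi_t(\theta)$ and $\Psi_t(\theta)$ for every $\theta$.

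Suppose that $x<r_t$ and that $\theta$ is counted in (1). Then $z_t$ is the minimizer $y_\ell$ of time $t-1$, so $p(x)=\Phi_{t-1}(\theta)=\Phi_t(\theta)$. The flow at $x$ rises from $k-1$ to $k$, and hence $u_{t-1}\le p(x)\le u_t$. Also $\Phi_t'(\theta)=x-z_t$ for almost all such $\theta$. By a change of variable, term $t$ of (1) is at most $|[u_{t-1},u_t]\cap[0,P]|$. If $x>r_t$, the same argument applies to $\Psi$. This proves (1).

Next we bound $p(x)$ in terms of $f^*$. Fix a power of two $N>6X$. A *grid interval* is a dyadic interval of length at most $N$, or the translate of one by $N/3$. At length $w$, the endpoints of the two grids are at least $w/3$ apart. So the closure of $J$ lies in a grid interval $I$ with $|I|\le6|J|$.

Let $U_j=\{f^*\ge j\}$. Let $V_j$ be $U_j$ for $j\ge1$ and its complement for $j\le0$, so that $\sum_j|V_j|=\|f^*\|$. Put

$$D_j(I)=\sup_{s\in I}\Big|\int_{\inf I}^s\Big(\mathbf 1_{V_j}-\frac{|V_j\cap I|}{|I|}\Big)\Big|.$$

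Take a cheap pair and a point $x$ in the middle third of $J$, and set $j=f^*(x)-k(x)+1$. Let $a,b$ be the lengths of the parts of $J$ to the left and right of $x$. Let $\mu^-,\mu^+$ be the densities of $\{v:k(v)\ge1\}$ in these parts, and let $\nu^-,\nu^+$ be the densities of $U_j$. No element of $E_{t-1}$ lies inside $J$, so $k(v)-f^*(v)$ is nondecreasing there. Hence $\mu^-\le\nu^-$ and $\mu^+\ge\nu^+$.

If $z_t<r_t$, then $p(x)=a(\mu^--1+\theta)$ and $\pi=p(x)+b(\mu^+-1+\theta)$. If $z_t>r_t$, then $p(x)=b(1-\theta-\mu^+)$ and $\pi=p(x)+a(1-\theta-\mu^-)$. Eliminating $\theta$ gives, in both cases,

$$p(x)\le\pi+\frac{ab}{a+b}(\mu^--\mu^+)\le\varepsilon|I|+2D_j(I).\tag{2}$$

The same formulas, with $p(x)\ge0$ and $\pi\le|J|/18$, give $\mu^-\ge1/6$ and $\mu^+\le5/6$. Thus $I$ belongs to the family $\mathcal I_j$ of grid intervals that contain a site and satisfy $|I\cap V_j|\ge|I|/108$.

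Now $|J|\le(54/|I|)\int|x-z_t|\,dx$, the integral being over the middle third of $J$. For fixed $x$, the index $j$ determines $k(x)$. So by (1) and (2), the cheap pairs contribute at most

$$54\sum_j\sum_{I\in\mathcal I_j}\big(\varepsilon|I|+2D_j(I)\big).\tag{3}$$

The members of $\mathcal I_j$ of length $w$ have total length at most $\min(216|V_j|,2nw)$, and there are none if $w>108|V_j|$. Therefore $\sum_{I\in\mathcal I_j}|I|=O(L|V_j|)$.

Finally, let $c_{I'}$ be the orthonormal Haar coefficients of $\mathbf 1_{V_j}$ in one of the grids. The integral in the definition of $D_j(I)$ has absolute value at most $\frac12\sum_{s\in I'\subseteq I}|c_{I'}||I'|^{1/2}$. Cauchy's inequality gives $D_j(I)^2\le|I|^{1/2}\sum_{I'\subseteq I}c_{I'}^2|I'|^{1/2}$. Summing over both grids, with Bessel's inequality, yields

$$\sum_ID_j(I)^2/|I|\le8|V_j|.\tag{4}$$

By Cauchy's inequality again, $\sum_{I\in\mathcal I_j}D_j(I)=O(\sqrt L\,|V_j|)$. Hence (3) is $O(\sqrt L\cdot\mathrm{OPT})$. □

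We record three consequences. Define

$$\bar f_t=3\int_{1/3}^{2/3}f_t^\theta\,d\theta,\qquad \omega_t=f_t^{1/4}-f_t^{3/4},\qquad \rho=\max_t\max\big(f_t^{1/8},-f_t^{7/8}\big).$$

By Theorem 3,

$$\Delta:=\sum_t\|\bar f_t-\bar f_{t-1}\|=O(\sqrt L\cdot\mathrm{OPT}).$$

Apply Theorem 2 to the pairs $(\frac1{16},\frac18)$ and $(\frac78,\frac{15}{16})$, noting that $h_0=0$. This gives

$$\|\rho\|\le64\,\mathrm{OPT}.\tag{5}$$

For $0<\varepsilon\le1/12$, apply Theorem 2 to $(\theta,\theta+\varepsilon)$ and average over $\theta\in[\frac13,\frac23]$. This gives functions $h_t^\varepsilon$ with

$$0\le\bar f_t-h_t^\varepsilon\le3\int_{1/3}^{2/3}(f_t^\theta-f_t^{\theta+\varepsilon})\,d\theta\le3\varepsilon\omega_t,\qquad \sum_t\|h_t^\varepsilon-h_{t-1}^\varepsilon\|\le\frac{2\,\mathrm{OPT}}\varepsilon.\tag{6}$$

### The deterministic case

Our rule follows $\bar f_t$ by rounding at a threshold. The danger is that $\bar f_t$ may stay near the threshold while the rounded flow keeps changing. We therefore make neighboring parts of the line share one of two schedules of thresholds over many scales. Roughly speaking, both schedules can be expensive only if $\bar f_t$ itself moves, and (6) limits such movement.

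Let $g_t$ be the flow of the rule's own assignment. The sites that still hold an unused desk divide $(0,X)$ into open intervals, called *blocks*. Blocks change only by merging.

If there is an unused desk at $r_t$, the rule takes it, at no cost. Otherwise $r_t$ lies in a block, and the rule makes a *step* with a threshold $\lambda\in[\frac14,\frac34]$, specified below:

> Take a desk from the left end of the block if $(\bar f_t-g_{t-1})(r_t^-)\ge\lambda$, and from the right end otherwise.

On the block, $H_{t-1}-g_{t-1}$ is constant. So $f_t^\theta-g_{t-1}$ and $\bar f_t-g_{t-1}$ are nonincreasing there, and they drop by at least 1 at $r_t$. They vanish near $0$ and $X$, so the chosen end always holds a desk.

A step makes a *move* at each point $x$ that its desk passes. The move is *up* or *down* according as $g(x)$ rises or falls. By the monotonicity just noted,

$$\text{up: }\ \bar f_t(x)\ge g_t(x)-1+\lambda;\qquad\qquad\text{down: }\ \bar f_t(x)<g_t(x)+\lambda.\tag{7}$$

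It follows that $|g_t|\le4\rho$. All moves therefore occur in the set $A=\{\rho\ge\frac14\}$, and $|A|\le256\,\mathrm{OPT}$.

Two consecutive moves at $x$ in opposite directions form a *reversal*. A move that does not end a reversal is an *advance*. The *amount* of a collection of moves or reversals is the integral, over $x$, of their number at $x$. Thus ALG is the amount of all moves.

Each block $B$ carries a *core*, an interval $C\subseteq B$ with $|B|\le\frac32|C|$. An initial block is its own core. When two blocks merge, the union keeps the longer of their cores if this inequality permits, and otherwise becomes its own core. At most $2n+1$ cores ever exist.

The *class* of a block, and of a step made in it, is $s=\lfloor2\log_2|C|\rfloor$. Whenever the core of the block containing $x$ changes, its length grows by a factor of at least $\frac32$, so the class increases. A block of class $s$ has length at least $2^{s/2}$ and less than $\frac32\,2^{(s+1)/2}$.

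A core is *worn* once each of its points has been passed by two steps made with that core. A step is *damped* if its core is already worn, and *guided* otherwise. A damped step uses $\lambda=\frac14$ if $r_t$ is at or to the left of the midpoint of the core, and $\lambda=\frac34$ otherwise. A reversal is *guided* if both its steps are. Let $\Gamma$ be the amount of guided reversals.

**Theorem 4:** Whatever thresholds in $[\frac14,\frac34]$ the guided steps use:

(i) at any point, at most four guided reversals end in any one class;

(ii) $\mathrm{ALG}=O(\Delta+\Gamma)$.

**Proof:** A step that moves up at $x$ passes the whole block to the left of $x$. One that moves down passes the whole block to the right. Four successive guided reversals ending in one class supply two steps of each kind with the same core, which is then worn. This proves (i).

Suppose that a down move at $x$ is followed by a run of $q\ge2$ up moves. By (7), $\bar f(x)$ rises by at least $q-\frac32$ between the down move and the end of the run. An initial run of $q$ up moves requires a rise of at least $q-\frac34$. Runs of down moves behave symmetrically. Hence the advances have amount at most $4\Delta$.

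At each point of a worn core, the second move made with that core is an advance or ends a guided reversal. So the worn cores have total length at most $4\Delta+\Gamma$. Call a damped move *extreme* if it is the first or last damped move at its point with its core. The extreme moves have amount $O(\Delta+\Gamma)$. Every guided move is an advance, ends a guided reversal, or immediately follows an extreme move. This bounds the guided moves.

Call a damped step *long* if it goes down with $\lambda=\frac14$ or up with $\lambda=\frac34$. Such a step passes the whole part of the block on the far side of the midpoint, which is at least a third of the block. Consider a move in this part that is neither an advance nor extreme. It reverses a damped move with the same core, whose destination was on that far side. Of these two moves, the up move used $\lambda=\frac34$ and the down move used $\lambda=\frac14$. By (7), $\bar f(x)$ changed by more than $\frac12$ between them. Such moves have amount at most $2\Delta$, so the long steps cost $O(\Delta+\Gamma)$.

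The other damped steps move up only to the left of the midpoint, and down only to the right. Each of their moves is therefore an advance, is extreme, or immediately follows a move of a long step. This proves (ii). □

It remains to choose the thresholds of the guided steps. Let $m_0\ge8$ be an absolute constant, a power of 8, to be fixed at the end. Let $M$ be the least power of 8 that is at least $\max(m_0,\sqrt L)$.

For $m\in\{m_0,8m_0,\dots,M\}$ and $a\in\mathbb Z$, *band $a$ of height $m$* is the set of classes in $[am,(a+1)m)$. A *region* $R$ consists of such a band together with a half-open dyadic interval of length

$$|R|=2^{(a+1)m/2+1}.$$

Let $R^+$ be the closed concentric interval of length $3|R|$. A step *belongs* to $R$ if its class lies in the band and the midpoint of its core lies in the interval. Its block is then shorter than $|R|$ and lies in $R^+$. Each step belongs to one region of each height.

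The *children* of a region of height $m>m_0$ are the regions of height $m/8$ whose bands and intervals are contained in its own. Their lengths sum to $8|R|$.

Every region starts in state 0. It may later pass to state 1, and then be *abandoned*.

> A guided step of class $s$ is *directed* by the tallest region $R$ to which it belongs that has not been abandoned. If $R$ has height $m$ and state $i$, the step uses
> $$\lambda=0.3\,(1+i)+\frac{s\bmod\kappa}{10\kappa},\qquad\kappa=m^{1/3}.$$
> The amount of guided reversals ended by the step is *charged* to $R$. If $m>m_0$ and the charges made in the current state have reached $15|R|$, then $R$ passes to its next state. Regions of height $m_0$ stay in state 0.

This completes the definition of the rule.

**Theorem 5:** On a line segment, for a suitable absolute constant $m_0$, this deterministic rule satisfies $\mathrm{ALG}=O(\sqrt{\log n}\cdot\mathrm{OPT})$.

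**Proof:** If $\mathrm{OPT}=0$ then $|A|=0$ and there are no steps, so assume $\mathrm{OPT}>0$. Until $m_0$ is fixed, implied constants do not depend on it. A region of height above $m_0$ is charged at most $32|R|$. By Theorem 4(i), one of height $m_0$ is charged at most $12m_0|R|$. The latter bound thus holds for every region.

The two steps of a reversal together pass the whole block of the earlier step. If that block has class $s$, one of them has length at least $2^{s/2-1}$. So for a region $R$ in band $a$ of height $m$,

$$\text{a reversal beginning in a class }\ge(a+4)m\text{ includes a step of length }\ge2^m|R|.\tag{8}$$

Call $R$ *regular* if $|R|>\mathrm{OPT}/n$ and some step of length at least $2^m|R|$ meets $R^+$.

*Reduction to abandoned regions.* Each core $C$ accounts for charges of at most $6|C|$. Since there are at most $2n+1$ cores, the regions with $|R|\le\mathrm{OPT}/n$ are charged $O(\mathrm{OPT})$ in all.

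Suppose that a reversal at $x$, ending in class $s$, is charged to any other irregular region. By (8), no reversal at $x$ begins in a class $\ge s+4M$. By Theorem 4(i), only $O(M)$ guided reversals at $x$ can follow it. Hence the irregular regions are charged $O(M\cdot\mathrm{OPT})$ in all. This also bounds the total length of those among them that are abandoned.

A regular region satisfies $\mathrm{OPT}/n<|R|\le|A|$. So the regular regions of height $m$ lie in $O(1+L/m)=O(M^2/m)$ bands. The concentric interval of length $5|R|$ meets $A$ in length at least $|R|$, so the regular regions of one band have total length at most $5|A|$. Those of height $M$ therefore have total length $O(M\cdot\mathrm{OPT})$.

A region of smaller height is charged only after its parent is abandoned. Let $Y$ be the total length of the regular abandoned regions. We have shown that

$$\Gamma=O\big(m_0(M\cdot\mathrm{OPT}+Y)\big).\tag{9}$$

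*Three types of region.* Let $R$ be regular and abandoned, in band $a$ of height $m$. Put

$$\sigma=Mm^{-5/6}\ge1,\qquad Z_0=[0.28,\,0.42],\qquad Z_1=[0.58,\,0.72].$$

Let $\tau$ be the time of the first step of length at least $2^m|R|$ that meets $R^+$, and let $J$ be the open interval it passes. The function $d=\bar f_\tau-g_\tau$ is nonincreasing on $J$. Mark the following points, where they exist:

- the endpoints of $J$;
- the endpoints of the four disjoint subintervals of $J$ on which $d$ lies in $Z_0$, $Z_0-1$, $Z_1$ and $Z_1-1$;
- the infimum and supremum of $\{x\in J:\rho(x)\le\sigma\}$.

There are at most twelve marked points, and they depend only on the step and on $m$.

The region is of *type 1* if $R^+$ contains a marked point. For a given step and height, each band has at most 48 such regions. Their lengths are powers of two, different for different bands, and at most $2^{-m}|J|$. Summing over steps and heights, the regions of type 1 have total length

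$$O(2^{-m_0}\,\mathrm{ALG}).\tag{10}$$

The region is of *type 2* if it is not of type 1 and $\rho>\sigma$ throughout its interval. By (5), the regions of type 2 and height $m$ have total length

$$O\Big(\frac{M^2}m\cdot\frac{\mathrm{OPT}}\sigma\Big)=O(Mm^{-1/6}\,\mathrm{OPT}).\tag{11}$$

Every other region is of *type 3*. Then $R^+$ lies in $J$, between two points at which $\rho\le\sigma$. Each $f_\tau^\theta-g_\tau$ is nonincreasing on $J$, and $|g_\tau|\le4\rho$. Comparing with those two points gives

$$f_\tau^{1/8}-f_\tau^{7/8}\le10\sigma\quad\text{on }R^+.\tag{12}$$

Moreover $R^+$ meets at most one of the four subintervals. So we may fix $i\in\{0,1\}$ such that

$$d(x)\notin Z_i\cup(Z_i-1)\quad\text{for all }x\in R^+.\tag{13}$$

*Internal reversals.* For a region of type 3, call a reversal *internal* if both its steps are directed by $R$ in this state $i$. We claim that the internal reversals have amount at least $|R|$.

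The charges in state $i$ total at least $15|R|$. At each $x$, set aside the first move directed by $R$ in state $i$. This removes at most $3|R|$. Consider any remaining charged reversal that is not internal, and let $s$ be the class of its earlier step. That step is guided, and it falls between two steps over $x$ directed by $R$ in state $i$. So $s$ lies in the band, and the step would also have been so directed had it belonged to $R$. Its midpoint is therefore outside the interval of $R$.

Its block also contains an earlier midpoint inside that interval. Hence $x$ is within $\frac32\,2^{(s+1)/2}$ of an endpoint of the interval. The later step of the reversal has a different core, so each $s$ arises at most once at $x$. These reversals have amount at most

$$\sum_{s<(a+1)m}6\cdot2^{(s+1)/2}<11|R|,$$

and the claim follows.

*Windows.* Let $N(x)$ be the number of internal reversals at $x$. If $N(x)>0$, the *window* of $(R,x)$ is the time interval $[t_0,\tau]$, where $t_0$ is the time at which the first of them begins. The block of $x$ is longer than $|R|$ when step $\tau$ is made, so all internal reversals at $x$ fall in the window. For a sequence of functions $h_t$, write

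$$v(h)=\sum_{t_0<t\le\tau}|h_t(x)-h_{t-1}(x)|,$$

with $v(h)=0$ if $N(x)=0$.

Fix $m$, $x$ and $t$. Suppose that $t_0<t\le\tau$ holds for windows from bands $a_1<\dots<a_q$, with $q\ge2$. Classes at $x$ never decrease, so a reversal in band $a_{q-1}$ was completed before time $t$. By (8) and the definition of $\tau$ for band $a_1$, we have $a_{q-1}\le a_1+3$. Thus $q\le5$. Each band has three regions with $x\in R^+$. Summing over the regions of type 3 and height $m$, we obtain

$$\sum_R\int v(h)\,dx\le15\sum_t\|h_t-h_{t-1}\|.\tag{14}$$

*Counting internal reversals.* Let $h'$ and $h''$ be the sequences of Theorem 2 for $(\frac18,\frac14)$ and $(\frac34,\frac78)$. Put $\varepsilon_1=1/(3600\sigma)$ and $\varepsilon_2=1/(720\kappa\sigma)$. We shall prove that

$$N(x)=O\Big(m\,v(h')+m\,v(h'')+\frac m\kappa\,v(h^{\varepsilon_1})+\kappa\,v(h^{\varepsilon_2})\Big).\tag{15}$$

Assume $N(x)>0$. Suppose first that $\omega_t(x)>12\sigma$ at some time in the window. Then $h'_t(x)-h''_t(x)>12\sigma$, whereas $h'_\tau(x)-h''_\tau(x)\le10\sigma$ by (12). So $v(h')+v(h'')\ge1$. Since $N(x)\le4m$, (15) holds.

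Suppose instead that $\omega_t(x)\le12\sigma$ throughout the window. By (6), for any two times $t,t'$ in it,

$$|h_t^\varepsilon(x)-h_{t'}^\varepsilon(x)|\ge|\bar f_t(x)-\bar f_{t'}(x)|-36\varepsilon\sigma.\tag{16}$$

We claim that two values of $\bar f_t(x)$ in the window differ by more than $0.02$. Suppose not, and let the first internal reversal move $g(x)$ between $k-1$ and $k$. Applying (7) to its two moves shows that $\bar f_t(x)-(k-1)\in Z_i$ throughout the window. Then (7) prevents $g(x)$ from leaving $\{k-1,k\}$ up to and including time $\tau$. This contradicts (13). The claim and (16) give

$$v(h^{\varepsilon_1})\ge0.01.\tag{17}$$

Now divide the internal reversals at $x$ into consecutive groups of six, with at most five left over. The time spans of the groups overlap at most in their endpoints. Call the $\kappa$ classes with a common value of $\lfloor s/\kappa\rfloor$ a *sweep*. The band consists of $m/\kappa$ sweeps, so at most $m/\kappa$ groups involve more than one sweep.

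Take any other group. By Theorem 4(i), both steps of its sixth reversal have larger classes than both steps of its first. Their thresholds are therefore larger by at least $1/(10\kappa)$. Let the first reversal move $g(x)$ between $k-1$ and $k$, and the sixth between $k'-1$ and $k'$. We apply (7).

- If $k'\ge k$, then $\bar f(x)$ at the up move of the sixth exceeds its value at the down move of the first by at least $1/(10\kappa)$.
- If $k'<k$, then $\bar f(x)$ at the up move of the first exceeds its value at the down move of the sixth by at least $0.9$.

By (16), $h^{\varepsilon_2}(x)$ varies by at least $1/(20\kappa)$ during the group. Hence

$$N(x)\le6\big(20\kappa\,v(h^{\varepsilon_2})+m/\kappa+1\big).$$

Together with (17), this proves (15).

*Summation.* Each region of type 3 satisfies $|R|\le\int N(x)\,dx$. By (14), (15), (6) and Theorem 2, those of height $m$ have total length

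$$O\Big(\Big(m+\frac m\kappa\sigma+\kappa^2\sigma\Big)\mathrm{OPT}\Big)=O\big((m+Mm^{-1/6})\,\mathrm{OPT}\big).\tag{18}$$

The heights are powers of 8 not exceeding $M$, so (11) and (18) sum to $O(M\cdot\mathrm{OPT})$. With (10), this gives $Y=O(M\cdot\mathrm{OPT}+2^{-m_0}\mathrm{ALG})$. By (9) and Theorem 4,

$$\mathrm{ALG}\le c\,m_0\,\big(M\cdot\mathrm{OPT}+2^{-m_0}\mathrm{ALG}\big),$$

where $c$ does not depend on $m_0$. Fix $m_0$ so that $c\,m_02^{-m_0}\le\frac12$. Then $\mathrm{ALG}\le2c\,m_0M\cdot\mathrm{OPT}$, and $M=O(\sqrt{\log n})$. □

## 2. The circular case

Now let the points lie on a circle, scaled so that its length $X$ is a power of two. Read "right" as clockwise and "left" as counterclockwise. A single fixed cut of the circle may increase OPT without bound. We therefore average the flows over all cuts and round the average on the circle itself.

Call a step function on the circle *feasible at time $t$* if its jump at each point $y$ is at most

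$$(\text{number of sources at }y)-|\{i\le t:r_i=y\}|.\tag{19}$$

Cutting the circle at a point $\xi\notin S\cup T$ produces a linear problem. Let $\mathrm{OPT}_\xi$ be its optimal cost, and let $f_t^{\theta,\xi}$ be its flows from Theorem 1. These flows vanish near $\xi$, so they are feasible on the circle. Define

$$f_t^\theta=\frac1X\int f_t^{\theta,\xi}\,d\xi.$$

This is a feasible real-valued step function, and it depends on no destination after $r_t$. Define $\bar f_t$, $\omega_t$ and $\rho$ from it as before.

The blocks are the open arcs between consecutive sites that hold unused desks. If only one such site remains, the block is the rest of the circle. A step moves a desk within its block, and $g_t$ is the net clockwise flow of the steps. Regions are formed from dyadic arcs. If the prescribed length $|R|$ exceeds $X$, the band has one region, which covers the circle but keeps the nominal length $|R|$. With these conventions, apply the rule of Section 1.

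**Theorem 6:** On a circle, this deterministic rule satisfies $\mathrm{ALG}=O(\sqrt{\log n}\cdot\mathrm{OPT})$.

**Proof:** An arc of length $\delta$ in the optimal assignment contains a fraction $\delta/X$ of the cuts. For those cuts it is replaced by an arc of length at most $X$. So the average of $\mathrm{OPT}_\xi$ is at most $2\,\mathrm{OPT}$. Averaging over $\xi$ shows that Theorems 2 and 3 hold for the new flows, with $2\,\mathrm{OPT}$ in place of OPT. The same is then true of (5), (6) and the bound on $\Delta$.

Inside a block, the jumps of $g_{t-1}$ equal the bounds (19) for time $t-1$. Thus $f_t^\theta-g_{t-1}$ is nonincreasing along the block and drops by at least 1 at $r_t$. This gives (7).

The proofs of Theorems 4 and 5 use no other properties of the flows $f_t^\theta$. In particular, they never require these flows to be integer-valued. Their geometric arguments take place within a block, which is an interval, or near a regular region, which is an arc of length at most $2^{-m}X$. For a region that covers the circle we need only the bound $12m_0|R|$ on its charges, statement (8), and the bound $8|R|$ on the total length of its children. All three remain true.

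Those proofs therefore bound the total length of the steps by $O(\sqrt{\log n}\cdot\mathrm{OPT})$. The length of each step is at least the distance it is charged as cost. □

The instances of [6] can be placed on a half circle without changing any distance. Combining their lower bound with Theorems 5 and 6 gives the following.

**Corollary 1:** For sources at no more than $n$ sites, on a line segment or on a circle, the best worst-case competitive ratio is $\Theta(\sqrt{\log n})$. This holds for deterministic rules, and for randomized rules against an oblivious adversary.

## 3. Computational complexity

We count arithmetic operations, comparisons, integer parts, integer logarithms and powers of two as single operations. The rule then takes $O(|S|)$ operations per destination on the line and $O(|S|^2)$ on the circle.

On the line, the only value of the averaged flow that is needed is

$$\bar f_t(r_t^-)=H_t(r_t^-)-3\sum_{\ell=1}^{e}\big|\{\theta\in[\tfrac13,\tfrac23]:y_\ell(\theta)<r_t\}\big|.$$

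Here $y_\ell(\theta)$ minimizes $|\{x<y:H_t(x)\ge\ell\}|-(1-\theta)y$ over the points $y$ at which $H_t$ crosses level $\ell$ upward. There are at most $|S|$ such crossings over all levels. One pass through the sorted points finds them, together with the required lengths, much as in [1]. For each level, a lower convex hull then gives $y_\ell(\theta)$ for every $\theta$, in time proportional to the number of crossings. On the circle, this computation is repeated once for each gap between the known points, and the results are weighted by the lengths of the gaps.

For each gap we store the flow $g$, the direction and kind of the last move, and the number of passes made with the current core. For the regions, we store the states and charges of those that have directed a step, of which there are at most $|S|$. One scan of these records suffices for each destination. The flow $f^*$ and the sequences $h_t$ occur only in the proofs and are never computed.

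We have made no attempt to economize on constants, and the constant in Theorem 5 is large.
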